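# A Sharp Threshold for Monomial Elimination in Random Sparse Sums of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima, Kim and Waki reduce the monomial basis $\mathcal G^0$ given by the Newton polytope to a smaller basis $\mathcal G^*$. On random supports they observed that very little survives. We ask how many terms a random support can have before this ceases to be true. Draw $m$ exponents uniformly from $2\{0,\dots,k\}^n$, where $k\to\infty$, $k=o(\sqrt n)$ and $\ln m\sim c\,n\log_2k/k^2$. We prove that a discontinuous transition occurs at $c=4\mathrm e$. For $c<4\mathrm e$, with high probability only the $m$ halved exponents survive. For $c>4\mathrm e$, the ratio $(|\mathcal G^*|/|\mathcal G^0|)^{1/n}$ converges in probability to the largest root of $y^2\ln(1/y)=2/c$. The same constant gives the threshold at which a random arithmetic-geometric mean inequality becomes a sum of squares.

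**Key words.** Sums of Squares, Sparsity, Mediated Set, Random Polytope, Sharp Threshold

## 1 Introduction

The cost of representing a polynomial $f$ as a sum of squares depends on how many monomials must be allowed in the squares. Let $\mathcal F^e\subset\mathbb Z^n_+$ be the set of exponents of $f$ whose coordinates are all even, and put $\mathcal A=\frac12\mathcal F^e$. It suffices to allow the exponents in
$$\mathcal G^0=\mathrm{co}(\mathcal A)\cap\mathbb Z^n$$
(Reznick [14]). A candidate outside $\mathcal A$ may be discarded if it is not the midpoint of two distinct candidates [3]. Kojima, Kim and Waki [9] showed that repeating this rule ends at a set $\mathcal G^*$ that does not depend on the order of the deletions. The resulting semidefinite program has a matrix variable of order $|\mathcal G^*|$.

They tested the method on random subsets of $2\{0,\dots,4\}^{10}$. With 40 random exponents and the origin, $\mathcal G^0$ had between 354 and 644 points, while $\mathcal G^*$ had between 42 and 45. We ask for which random supports the elimination is this effective, and what happens when it stops being so.

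Let $\alpha_1,\dots,\alpha_m$ be independent and uniform in $\{0,\dots,k\}^n$, and let $\mathcal A=\{\alpha_1,\dots,\alpha_m\}$. We add no deterministic points. For a fixed $c>0$, we consider
$$n\to\infty,\qquad 2\le k=o(\sqrt n),\qquad \ln m=(c+o(1))\,\frac{n\log_2k}{k^2}.\tag{1}$$
We write "whp" for "with probability tending to one".

**Theorem 1.1.** *Assume (1) and $k\to\infty$.*

*(i) $|\mathcal G^0|^{1/n}\big/\sqrt{(\pi\mathrm ec/3)\log_2k}\to1$ in probability.*

*(ii) If $c<4\mathrm e$, then $\mathcal G^*=\mathcal A$ whp.*

*(iii) If $c>4\mathrm e$, then $(|\mathcal G^*|/|\mathcal G^0|)^{1/n}\to y_c$ in probability, where $y_c\in(\mathrm e^{-1/2},1)$ is the largest root of $y^2\ln(1/y)=2/c$.*

Thus the order of the semidefinite program jumps from $m=\mathrm e^{o(n)}$ to $\Theta(\log k)^{n/2}$. The growth rate of $|\mathcal G^0|$ shows no sign of this jump. Without the sharp constant, part (ii) also holds for bounded $k$.

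**Theorem 1.2.** *There is an absolute constant $c_0>0$ such that, if (1) holds with $c<c_0$, then $\mathcal G^*=\mathcal A$ whp.*

As an illustration, consider
$$f(x)=\sum_{i=1}^mx^{2\alpha_i}-(x_1x_2\cdots x_n)^k .$$

**Corollary 1.3.** *Let $k\to\infty$ and $k=o(\sqrt n)$. Fix $0<\epsilon<1$ and put $m_\pm=\exp\big((4\mathrm e\pm\epsilon)\,n\log_2k/k^2\big)$. If $(2+\epsilon)n\le m\le m_-$, then whp $f$ is nonnegative but not a sum of squares. If $m\ge m_+$, then whp $f$ is a sum of squares.*

Up to a factor 2, $\mathcal G^*$ is a maximal mediated set in the sense of Reznick [15]. These sets decide which circuit polynomials are sums of squares [8, 15], and the elimination is a form of facial reduction [16]. Powers and Reznick [13] proved that all lattice points survive in a sufficiently dilated simplex. The closest work on typical behavior is that of Hartzer, Röhrig, de Wolff and Yürük [6], who measured the density of $\mathcal G^*$ in $\mathcal G^0$ by computer for small simplices. We know of no earlier asymptotic result on $\mathcal G^*$ in the present model.

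The convex hull itself is much better understood; see [4, 17], and [1] for lattice points. Part (i) of Theorem 1.1 is an estimate of this familiar type. Parts (ii) and (iii) resemble the sudden emergence of the core of a random graph [12].

The idea of the proof is as follows. A point of $\mathcal G^*$ is the start of a fair lattice walk that ends in $\mathcal A$. A point near the center of the box is an average of roughly $k^2$ or more sample points. The weight of a sample point can at most double in one step, so the walk needs about $2\log_2k$ steps. Rounding a step to the lattice adds variance $1/12$ per coordinate, and the convex hull must be wide enough to absorb these errors.

Section 2 introduces the walk. Section 3 proves Theorem 1.2. Section 4 bounds $\mathcal G^*$ from above, and Section 5 gives a matching construction. Section 6 completes the proofs, and Section 7 contains concluding remarks.

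## 2 Preliminaries

### 2.1 Notation and symbols

On $\mathbb C^n$ we use the normalized inner product $\langle v,v'\rangle=\frac1n\sum_jv_j\overline{v'_j}$ and its norm $\|\cdot\|$. The symbol "dist" refers to this norm. The norms $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$ are not normalized. For real $s$, let $[\![s]\!]$ be the distance from $s$ to $\mathbb Z$, and let $\chi(s)=\exp(2\pi\sqrt{-1}\,s)$.

We center the box. Put $X_i=\alpha_i-\frac k2\mathbf 1$, and regard $\mathcal A,\mathcal G^0,\mathcal G^*$ as subsets of $\Lambda=\mathbb Z^n-\frac k2\mathbf 1$. For $\delta\in\mathbb R^m$, write $X\delta=\sum_i\delta_iX_i$. Define
$$N=2\log_2k,\qquad\rho=\frac{\ln m}n,\qquad\sigma^2=\frac{k(k+2)}{12},\qquad R=\sigma\sqrt{2\rho}.$$
Here $\sigma^2$ is the variance of a coordinate of $X_i$. By (1), $m$ exceeds every fixed power of $n$, and $R^2\le c\ln k$ for large $n$. If $k\to\infty$, then
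$$R^2=(c+o(1))N/12.\tag{2}$$

We always assume $\sqrt\rho\le\gamma/(4\sqrt k)$, where $\gamma\in(0,1)$ is the absolute constant of Lemma 3.2. This holds for large $n$ if $k\to\infty$ or if $c$ is small. Then $m^2=o((k+1)^n)$, so whp the $X_i$ are distinct and no sum $X_i+X_j$ vanishes.

Lemmas 3.1, 3.2, 4.1 and 5.1 state properties that the sample has whp. The later arguments are carried out on a sample with these properties. All $o(1)$ terms are uniform in the points, sets and vectors under consideration.

### 2.2 Mediated sets and walks

Let $\mathcal B\subset\Lambda$ be finite. A finite set $\mathcal S\subset\Lambda$ is *$\mathcal B$-mediated* if each point of $\mathcal S\setminus\mathcal B$ is the midpoint of two distinct points of $\mathcal S$. Such sets lie in $\mathrm{co}(\mathcal B)$, and their union $\mathcal B^*$ is the largest of them. We have $(\mathcal B^*)^*=\mathcal B^*$, and $\mathcal B^*$ contains every lattice midpoint of two of its points. The elimination never deletes a point of an $\mathcal A$-mediated set, and it stops at such a set. Hence $\mathcal G^*=\mathcal A^*$.

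For each $p\in\mathcal G^*\setminus\mathcal A$, fix distinct $p^\pm\in\mathcal G^*$ with midpoint $p$. The *walk* moves from $p$ to $p^+$ or $p^-$ with equal probability, and it is absorbed in $\mathcal A$. The squared norm of its position is bounded and grows in expectation by at least $1/n$ per step. So the absorption time has finite expectation.

Let $\lambda_i(p)$ be the probability of absorption at $X_i$ starting from $p$. Then $p=X\lambda(p)$ and $\lambda(p^\pm)=\lambda(p)\pm\delta(p)$, where
$$|\delta_i(p)|\le\min\{\lambda_i(p),\tfrac12\},\qquad X\delta(p)\in\mathbb Z^n\setminus\{0\}.\tag{3}$$
We write $p_t,\lambda^t,\delta^t$ for these quantities at time $t$. *Step $t$* leads from $p_t$ to $p_{t+1}$. Sums over $t$ run over the steps before absorption, and their expectations refer to the walk.

For a function $\phi$, put $\Delta\phi(s,d)=\frac12(\phi(s+d)+\phi(s-d))-\phi(s)$. If $\phi(s)=s\ln s$ and $|d|\le s$, then $\Delta\phi(s,d)\le d^2/s$. For $0<a\le1/2$, the convex function $\phi(s)=(s+a)\ln(1+s/a)$ satisfies $\Delta\phi(s,d)\ge d^2/(6s)$ when $s\ge a$ and $|d|\le s$. Following $\sum_i\phi(\lambda_i^t)$ along the walk gives
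$$\mathbb E\sum_t\ \sum_{i:\lambda_i^t\ge a}(\delta_i^t)^2/\lambda_i^t=O(\ln(1/a)).\tag{4}$$

We shall *freeze the weights at a level $b$*, as follows. Start with a set $I_0\supset\{i:\lambda_i^0\ge b\}$. Let $I_t$ consist of $I_0$ and the indices whose weight has reached $b$ by time $t$. For $i\notin I_0$, let $\nu_i^t$ be $\lambda_i^t$ stopped when it first reaches $b$. For $i\in I_0$, put $\nu_i^t=0$. Then $\nu^t$ is a martingale with entries in $[0,2b]$.

Let $\bar\delta^t$ be the restriction of $\delta^t$ to $I_t$. By (3), the martingale $M_t=X\nu^t$ has increments $\pm\xi_t$, where
$$\xi_t=X(\delta^t-\bar\delta^t)\equiv-X\bar\delta^t\pmod{\mathbb Z^n}.\tag{5}$$

## 3 Complete elimination for small $c$

**Lemma 3.1.** *Whp, every $\nu\in\mathbb R^m_+$ satisfies*
$$\|X\nu\|\le R|\nu|_1+(1+o(1))\sigma\sqrt{|\nu|_1|\nu|_\infty}\le R\Big(|\nu|_1+\sqrt{|\nu|_1|\nu|_\infty/\rho}\Big).$$

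*Proof:* The product formula for $\sinh$ gives
$$\mathbb E\exp(sX_{ij})=\frac{\sinh((k+1)s/2)}{(k+1)\sinh(s/2)}\le\exp(\sigma^2s^2/2).$$
A vector $Y$ with $n$ independent centered coordinates, each subgaussian with variance proxy 1, satisfies $\Pr(|Y|_2>\sqrt n+\sqrt{2t})\le\mathrm e^{-t}$ [7]. Apply this to $\sum_{i\in I}X_i/(\sigma\sqrt{|I|})$ with $t=|I|\ln m+\ln n$. A union bound shows that whp, for all $I$,
$$\Big\|\sum_{i\in I}X_i\Big\|\le R|I|+(1+o(1))\sigma\sqrt{|I|}.$$
Integrate this over the level sets $I=\{i:\nu_i>s\}$ and use the Cauchy–Schwarz inequality. ∎

For $\zeta\in\mathbb R^m$, put $D(\zeta)=\sum_i\min\{1,k^2[\![\zeta_i]\!]^2\}$. There is an absolute constant $\gamma_0>0$ with
$$|\mathbb E\chi((X\zeta)_j)|\le\exp(-\gamma_0D(\zeta)).\tag{6}$$
To see this, consider one factor
$$|\mathbb E\chi(sX_{ij})|=\frac{|\sin\pi(k+1)s|}{(k+1)|\sin\pi s|},\qquad|s|\le\tfrac12 .$$
It is at most $2/3$ if $(k+1)|s|\ge3/4$. Otherwise its square is at most $1-2\sigma^2s^2$, because $1-\cos2\pi v\ge v^2$ for $|v|\le3/4$.

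**Lemma 3.2.** *Whp, for every $L\ge1$ and every $\zeta$ with at most $L$ nonzero entries,*
$$\Big|\frac1n\sum_j\chi((X\zeta)_j)\Big|\le\exp(-\gamma_0D(\zeta))+5\sqrt{L\rho}.\tag{7}$$
*Consequently, for an absolute constant $\gamma\in(0,1)$, every $\delta$ with $|\delta|_\infty\le1/2$ and at most $\gamma/\rho$ nonzero entries satisfies*
$$\mathrm{dist}(X\delta,\mathbb Z^n)^2\ge\gamma\min\{1,k^2|\delta|_2^2\}.\tag{8}$$

*Proof:* We may assume $L\le1/\rho$. The left side of (7) depends only on $\zeta$ modulo 1. Rounding $\zeta$ to multiples of $1/m$ changes the average and its expectation by $o(\sqrt\rho)$, and leaves at most $m^{2L}$ vectors. For each of them, Hoeffding's inequality bounds the probability of a deviation $4\sqrt{L\rho}$ by $4m^{-4L}$. This proves (7).

If $k|\delta|_2\ge1/4$, then $D(\delta)\ge1/16$. For small $\gamma$, (7) and $1-\cos2\pi s\le2\pi^2[\![s]\!]^2$ bound the distance below by an absolute constant. If $0<k|\delta|_2<1/4$, choose an integer $\ell$ with $\ell k|\delta|_2\in[1/4,1/2]$, and use $\mathrm{dist}(\ell X\delta,\mathbb Z^n)\le\ell\,\mathrm{dist}(X\delta,\mathbb Z^n)$. ∎

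Define
$$w=\max_{p\in\mathcal G^*}\ \sum_{i:\lambda_i(p)<\sqrt\rho}\lambda_i(p),\qquad U_t=\min\Big\{1,\ k^2\sum_{i:\lambda_i^t\ge4\rho/\gamma}(\delta_i^t)^2\Big\}.$$

**Lemma 3.3.** *If $w=0$, then $\mathcal G^*=\mathcal A$. If $w>0$, the following hold with absolute constants $C$ and $c_1>0$.*

*(a) From every starting point, $\mathbb E\sum_tU_t\le Cw^2R^2$.*

*(b) From some starting point, $\displaystyle\mathbb E\sum_t\sum_{i:\lambda_i^t\ge1/(2\sqrt k)}(\delta_i^t)^2/\lambda_i^t\ge\frac{w\ln k}{15}$.*

*(c) $w\ge c_1/c$.*

*Proof:* If $w=0$, each $\delta(p)$ has at most $\rho^{-1/2}\le\gamma/\rho$ nonzero entries. Then (3) contradicts (8), unless $\mathcal G^*\setminus\mathcal A$ is empty.

(a) Freeze at $b=4w\rho/\gamma\le\sqrt\rho$, with $I_0=\{i:\lambda_i^0\ge b\}$. Then $|\nu^0|_1\le w$. Let $\tau$ be the earlier of absorption and the first time that $|\nu^t|_1>2w$. The second event has probability at most $1/2$.

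For $t<\tau$ we have $|I_t|\le\rho^{-1/2}+3w/b\le\gamma/\rho$. So (5) and (8) give $\|\xi_t\|^2\ge\gamma U_t$. Also $|\nu^\tau|_1\le4w$, so Lemma 3.1 gives $\|M_\tau\|=O(wR)$. Orthogonality of martingale increments yields $\mathbb E\sum_{t<\tau}U_t=O(w^2R^2)$.

Let $V$ be the maximum of $\mathbb E\sum_tU_t$ over all starting points. Restarting at $\tau$ gives $V\le O(w^2R^2)+V/2$.

(b) Let $\phi$ be the $C^1$ function that vanishes on $[0,k^{-1/2}]$ and has $\phi''(s)=1/s$ beyond. Then $\phi(1)=\frac12\ln k-1+k^{-1/2}\ge\frac1{15}\ln k$. Since $s\ln s-\phi$ is convex, the inner sum in (b) bounds the expected increase of $\sum_i\phi(\lambda_i^t)$ in step $t$. Starting from a point that attains $w$, this quantity rises from at most $(1-w)\phi(1)$ to $\phi(1)$.

(c) The inner sum in (b) is at most 1 by (3), and $2\sqrt k\le k^2$. So that sum is at most $U_t$. Combine (a), (b) and $R^2\le c\ln k$. ∎

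Since $w\le1$, part (c) forces $w=0$ when $c<c_1$. This proves Theorem 1.2.

## 4 An upper bound on $\mathcal G^*$

From now on $k\to\infty$. Put
$$\omega=\big(\ln\min\{\ln k,\,n/k^2\}\big)^{1/4},\qquad T=\lceil\exp(\omega^4/2)\rceil,$$
$$\theta=\rho/\omega,\qquad\theta_1=N^3/k^2,\qquad\theta_2=1/N .$$
Then $\omega\to\infty$, $T=o(N)$ and $T\omega^3k^2=o(n)$.

### 4.1 Resonant vectors

A rounding error could be small, or it could point in a harmless direction $u$. The next lemma limits how often this happens. It is in the spirit of Chang's lemma on large Fourier coefficients [2].

Fix $0<\eta<1$. Call $\zeta\in\mathbb R^m$ *resonant with $u\in\mathbb R^n$* if
$$\Big|\frac1n\sum_j\chi((X\zeta)_j+su_j)\Big|\ge\eta\quad\text{for some real }s\text{ with }|s|\le\eta^{-2}.$$

**Lemma 4.1.** *Whp, there are no $u$ with $\|u\|\le1$ and vectors $\zeta^1,\dots,\zeta^T$ such that*

- *the $\zeta^a$ are supported on a common set of at most $\omega^3/\rho$ indices;*
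- *each $\zeta^a$ is resonant with $u$;*
- *$D(\zeta^a-\zeta^{a'})\ge T$ for $a\ne a'$.*

*Proof:* Suppose they exist, with parameters $s_1,\dots,s_T$. Reduce the $\zeta^a$ modulo 1 and round them to multiples of $k^{-4}$. Round $u$ and the $s_a$ to nets of small constant mesh. The averages still have modulus at least $\eta/2$, and the values of $D$ are at least $T/2$.

Choose fourth roots of unity $\iota_a$ that turn the real parts of the averages to at least $\eta/4$. Then
$$Y_j=\frac1T\sum_a\iota_a\,\chi((X\zeta^a)_j+s_au_j)\qquad\text{satisfies}\qquad\frac1n\sum_j|Y_j|^2\ge\frac{\eta^2}{16}.$$
There are $\exp(O(\omega^3n))$ choices of the support, $\exp(O(T\omega^3k^2))$ choices of the entries, and $\exp(O(n))$ choices of $u$, the $s_a$ and the $\iota_a$.

For fixed choices, the $Y_j$ are independent and $|Y_j|\le1$. By (6), $\mathbb E|Y_j|^2\le2/T$. By Chernoff's bound, the displayed inequality has probability at most
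$$\big(32\mathrm e/(\eta^2T)\big)^{\eta^2n/16}=\exp(-\Omega(\omega^4n)).$$
A union bound finishes the proof. ∎

### 4.2 A family of potentials

For fixed $0<y\le1$, put $\kappa=\log_2(1/y)/N$ and
$$\psi_y(s)=\int_0^s\min\{1,(2\theta_1/v)^\kappa\}\,dv .$$
This function is concave in $s$ and nondecreasing in $y$. It equals $s$ for $s\le2\theta_1$, and $\psi_y(1)=y+o(1)$. For $|d|\le s$, the loss $-\Delta\psi_y(s,d)$ vanishes if $s\le\theta_1$, and in general
$$-\Delta\psi_y(s,d)\le\min\Big\{\frac{\kappa d^2}s,\ \frac{\ln(1/y)}N\,\psi_y(s)\Big\}.\tag{9}$$
The first bound holds because $\psi_y+\kappa s\ln s$ is convex. For the second, the loss is largest at $d=s$, where it equals
$$\int_0^s(\psi_y'(v)-\psi_y'(2v))\,dv\le(1-2^{-\kappa})\psi_y(s).$$

A *frame* is a pair $(p,I)$ with $p\in\mathcal G^*$ and $I\supset\{i:\lambda_i(p)\ge\theta\}$. Define
$$r(p,I)=\sum_{i\notin I}\lambda_i(p)X_i,\qquad\Psi_y(p,I)=\frac{\|r(p,I)\|}R+\sum_{i\in I}\psi_y(\lambda_i(p)).$$
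By Lemma 3.1,
$$\|X\nu\|\le R\Big(|\nu|_1+\sqrt{2|\nu|_1/\omega}\Big)\qquad\text{whenever }0\le\nu\le2\theta.\tag{10}$$
In particular $\Psi_y\le1+o(1)$.

Call $y$ *admissible* if, for all fixed $K$ and $\epsilon>0$, whp $\Psi_y(p,I)\le y+\epsilon$ for every frame with $|I|\le K\omega^2/\rho$. Thus 1 is admissible. We shall use the walk to pass from one admissible value to a smaller one.

Fix $K$ and a small $\epsilon>0$, and put $\eta=\epsilon^3$. Start the walk at a frame $(p_0,I_0)$ with $|I_0|\le K\omega^2/\rho$, and freeze at level $\theta$. Put $r_t=r(p_t,I_t)$, and let $F_t=\sum_{i\in I_t}\nu_i^t$ be the mass frozen so far.

We have $\mathbb EF_\infty\le1$. Given the walk up to time $t$, the expectation of $F_\infty-F_{t-1}$ is $\sum_{i\notin I_{t-1}}\lambda_i^t\le1$. Hence
$$\mathbb EF_\infty^2\le2\,\mathbb E\sum_{t\ge1}(F_t-F_{t-1})(F_\infty-F_{t-1})\le2 .$$
At absorption $|\nu|_1=F_\infty$, so (10) gives
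$$\mathbb E\sum_t\|\xi_t\|^2\le\mathbb E\|M_\infty\|^2\le3R^2.\tag{11}$$

Let $\tau$ be the earlier of absorption and the first time that $F_t>\omega$. The second event has probability at most $1/\omega$. For $t<\tau$ we have $|I_t|\le(K+1)\omega^2/\rho$.

Divide the steps before $\tau$ into consecutive *epochs*. An epoch that starts at time $t_0$ ends at the first $t$ such that
$$\|M_t-M_{t_0}\|\ge\eta R,\qquad F_t-F_{t_0}\ge\eta,\qquad\text{or}\qquad t=\tau .$$
By (11), the expected number of epochs is at most $1+3\eta^{-2}+\eta^{-1}$. The *direction* of the epoch is a unit vector $u$ with $r_{t_0}=\|r_{t_0}\|u$.

Put $J_t=\{i:\theta_1\le\lambda_i^t\le\theta_2\}$. Step $t$ is *good* if, with $u$ the direction of its epoch,
$$\sum_{i\in J_t}|\delta_i^t|\ge\eta,\qquad\|\xi_t\|\le1/\eta,\qquad\|\xi_t\|^2-\langle\xi_t,u\rangle^2\ge\tfrac1{12}-\eta.\tag{12}$$
This is determined before the sign of the step is chosen. Finally, put
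$$P_t=\sum_{i:\lambda_i^t\ge\theta_1}(\delta_i^t)^2/\lambda_i^t\le1 .$$

**Lemma 4.2.** *The expected sum of $P_t$ over the steps $t<\tau$ that are not good is $O(\eta N)$. The implied constant depends only on $c$.*

*Proof:* By (4), the terms with $\lambda_i^t>\theta_2$ contribute $O(\ln N)$ in total.

If the first condition of (12) fails, the other terms sum to at most
$$\min\Big\{\eta,\ k^2N^{-3}\sum_{i\in J_t}(\delta_i^t)^2\Big\}\le\eta U_t .$$
By Lemma 3.3(a), these steps contribute $O(\eta N)$. By (11), the expected number of steps that violate the second condition is $O(\eta^2N)$.

Call a step *bad* if it violates only the third condition. It remains to show that the expected number of bad steps is $o(N)$.

For a bad step, put $s=\langle\xi_t,u\rangle$. By (5), $\mathrm{dist}(X\bar\delta^t+su,\mathbb Z^n)^2<\frac1{12}-\eta$. The expansion
$$[\![v]\!]^2=\frac1{12}+\sum_{\ell\ge1}\frac{(-1)^\ell\cos2\pi\ell v}{\pi^2\ell^2}$$
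then shows that $\zeta^t=\ell_t\bar\delta^t$ is resonant with $u$ for some integer $1\le\ell_t\le1/\eta$.

For steps $t<t'$, put $h_i=\min\{|\delta_i^t|,|\delta_i^{t'}|\}$. Say that the steps *overlap* if $\sum_ih_i\ge\eta^2/2$. We need two facts.

*Given the walk up to time $t$, the expected number of later steps that overlap step $t$ is $O_\eta(1)$.* The quantity $\sum_i(|\delta_i^t|\lambda_i^{t'})^{1/2}$ lies in $[0,1]$. In step $t'$ it decreases in expectation by at least
$$\frac18\sum_i\frac{|\delta_i^t|^{1/2}(\delta_i^{t'})^2}{(\lambda_i^{t'})^{3/2}}\ge\frac18\sum_i\lambda_i^{t'}\Big(\frac{h_i}{\lambda_i^{t'}}\Big)^{5/2}\ge\frac18\Big(\sum_ih_i\Big)^{5/2},$$
where the last step is Jensen's inequality. This proves the first fact.

*Bad steps $t<t'$ that do not overlap satisfy $D(\zeta^t-\zeta^{t'})\ge T$.* For $i\in J_t$ we have $|\zeta_i^t|\le\theta_2/\eta\le1/2$. Therefore
$$[\![\zeta_i^t-\zeta_i^{t'}]\!]\ge g_i:=\max\{0,\ |\delta_i^t|-|\delta_i^{t'}|/\eta\}\ge|\delta_i^t|-h_i/\eta .$$
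So $\sum_{i\in J_t}g_i\ge\eta/2$, while $g_i\le\theta_2$ and $|J_t|\le1/\theta_1$. Put $D'=\sum_{i\in J_t}\min\{1,k^2g_i^2\}$. Separating the indices with $kg_i\ge1$ from the others gives
$$\eta/2\le D'/N+\sqrt{D'/N^3}.$$
Hence $D(\zeta^t-\zeta^{t'})\ge D'\ge\eta N/4\ge T$.

Now mark a bad step if it overlaps no earlier marked step of its epoch. By the second fact and Lemma 4.1, an epoch contains fewer than $T$ marked steps. By the first fact, the expected number of bad steps is $O_\eta(T)=o(N)$. ∎

**Proposition 4.3.** *Let $y$ be admissible. Then every $z$ with $\exp(-2/(cy^2))<z\le y$ is admissible. Moreover, $w\le100cy$ whp.*

*Proof:* First let $z\in(0,1]$ be arbitrary. Put
$$E_t=\|r_t\|/R,\qquad G_t=\sum_{i\in I_t}\psi_z(\lambda_i^t),\qquad\Phi(v)=(\|v\|^2+\epsilon^2R^2)^{1/2}.$$
The function $\Phi$ is convex and 1-Lipschitz, and its Hessian is $O((\epsilon R)^{-2})$-Lipschitz.

In an epoch that starts at $t_0$, consider the martingale $v_t=r_{t_0}+M_t-M_{t_0}$. The difference $v_t-r_t$ is the combination of the $X_i$ with the weights frozen since $t_0$. By (10), up to and including the end of the epoch,
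$$\|v_t-r_t\|\le R(F_t-F_{t_0})+o(R).\tag{13}$$

In a good step, the segment between $v_t-\xi_t$ and $v_t+\xi_t$ lies within $2\eta R$ of $r_{t_0}$. At $r_{t_0}$, the Hessian form of $\Phi$ evaluated on $\xi_t$ is at least
$$\frac{\|\xi_t\|^2-\langle\xi_t,u\rangle^2}{\Phi(r_{t_0})}\ge\frac{1/12-\eta}{R(E_t+2\epsilon)} .$$
By (2) and Taylor's formula, $\Phi(v_t)/R$ therefore increases in expectation by at least
$$\frac{1-\epsilon}{2cN(E_t+2\epsilon)}-O(\epsilon)\frac{\|\xi_t\|^2}{R^2}.$$
In any other step it does not decrease in expectation. Sum over all epochs, using (13) at their ends and (11) for the error terms. This gives
$$\mathbb EE_\tau\ge E_0-\mathbb EF_\tau+\mathbb E\sum_{t\text{ good}}\frac{1-\epsilon}{2cN(E_t+2\epsilon)}-O(\epsilon).$$

An index enters $I_t$ with weight at most $2\theta$, where $\psi_z(s)=s$. Apply the second bound of (9) to good steps. Apply the first bound and Lemma 4.2 to the other steps. We obtain
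$$\mathbb EG_\tau\ge G_0+\mathbb EF_\tau-\mathbb E\sum_{t\text{ good}}\frac{\ln(1/z)}NG_t-O(\epsilon).$$

At absorption $E_\tau+G_\tau=\psi_z(1)$, and otherwise $E_\tau+G_\tau\le1+o(1)$. So $\mathbb E(E_\tau+G_\tau)\le z+o(1)$. Adding the two inequalities gives
$$\Psi_z(p_0,I_0)+\frac1N\,\mathbb E\sum_{t\text{ good}}\Big(\frac{1-\epsilon}{2c(E_t+2\epsilon)}-G_t\ln\frac1z\Big)\le z+O(\epsilon).\tag{14}$$
The implied constant depends only on $c$ and $z$.

Suppose that $\exp(-2/(cy^2))<z\le y$. Since $y$ is admissible and $\psi_z\le\psi_y$, we have $E_t+G_t\le y+\epsilon$ for $t<\tau$. Thus
$$(E_t+2\epsilon)G_t\le(y+3\epsilon)^2/4 .$$
For small $\epsilon$, every summand in (14) is then nonnegative. Hence $z$ is admissible.

Next take $z=1$. Since $E_t\le y+\epsilon$, inequality (14) bounds the expected number of good steps by $(2cy+O(\epsilon))N$. By (4), the steps from $\tau$ on contribute $O(N/\omega)$ to $\mathbb E\sum_tP_t$. With Lemma 4.2, we get
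$$\mathbb E\sum_tP_t\le(2cy+O(\epsilon))N$$
from every starting point. Comparing with Lemma 3.3(b) gives $w\le100cy$. ∎

**Corollary 4.4.** *If $c<4\mathrm e$, then $\mathcal G^*=\mathcal A$ whp. If $c>4\mathrm e$, the infimum of the admissible values is at most $y_c$.*

*Proof:* Let $y_0$ be this infimum. By Proposition 4.3 and continuity, either $y_0=0$ or $y_0^2\ln(1/y_0)\ge2/c$. The maximum of $y^2\ln(1/y)$ is $1/(2\mathrm e)$, attained at $\mathrm e^{-1/2}$. So $y_0\le y_c$ if $c>4\mathrm e$, and $y_0=0$ if $c<4\mathrm e$. In the latter case Proposition 4.3 gives $w<c_1/c$ whp, and Lemma 3.3 gives $\mathcal G^*=\mathcal A$. ∎

## 5 Construction of a large mediated set

Fix $0<\epsilon<1$. Let $\mathcal K$ be the unit ball of the norm
$$|v|_*=\max\Big\{\frac{\|v\|}{(1-\epsilon)R},\ \frac{\omega|v|_\infty}k\Big\}.$$
A vector with bounded coordinates has $|v|_*=o(1)$. For a set $B$ of indices, let $\bar X_B$ be the mean of the $X_i$ with $i\in B$.

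**Lemma 5.1.** *Let $L$ be an integer with $k^2\le L=O(k^2)$. Whp, for every $v\in\mathcal K$ there is a set $B$ of $L$ indices with $|\bar X_B-v|_*=o(1)$.*

*Proof:* Rounding toward zero, we may assume $v\in\mathbb Z^n$. For $d\in\frac12\mathbb Z^n$ with $\|d\|^2\le3k^2L$, put $J=\{j:|d_j|>kL/\omega^2\}$. Then $|J|\le3n\omega^4/L=o(\ln m)$. Let $\mathcal E(v,d)$ be the set of points $Y$ of the centered box such that
$$\langle d,Y-v\rangle\le k^2,\qquad d_j(Y_j-v_j)\le0\quad(j\in J).$$

We estimate its probability by a change of measure. For $j\notin J$, give $Y_j$ the density $1+v_jY_j/\sigma^2=1+O(1/\omega)$ relative to the uniform law, so that its mean is $v_j$. For $j\in J$, condition on $d_j(Y_j-v_j)\le0$, an event of probability at least $1/3$.

Under this product measure, $\langle d,Y-v\rangle$ has nonpositive mean and variance $O(k^6/n)=o(k^4)$. The logarithm of the density has variance $O(\ln m)$ and mean at most
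$$(1+o(1))\frac{n\|v\|^2}{2\sigma^2}+|J|\ln3\le((1-\epsilon)^2+o(1))\ln m .$$
By Chebyshev's inequality, $\mathcal E(v,d)$ has uniform probability at least $m^{\epsilon-1}/2$.

So $\mathcal E(v,d)$ contains at least $L$ sample points, except with probability $\exp(-\Omega(m^\epsilon))$. There are only $\exp(O(n\ln n))$ pairs $(v,d)$, so whp this holds for all of them.

Start with $d=0$. Repeat the following $L$ times: choose an unused $X_i\in\mathcal E(v,d)$ and add $X_i-v$ to $d$. Each time, $\|d\|^2$ grows by at most $3k^2$, and $|d|_\infty$ stays at most $kL/\omega^2+k$. At the end, $d/L=\bar X_B-v$ has $|d/L|_*=o(1)$. ∎

The next lemma uses the freedom in halving a set as a dither, an idea from quantization [5]. It makes the rounding error nearly orthogonal to a prescribed vector.

**Lemma 5.2.** *Fix $\mu_0>0$. Let $|B|$ be a power of two in $[N^5,k^2N^{-5}]$, and let $\beta=\mu/|B|$ with $\mu\in[\mu_0,1]$. Let $v,r\in\mathbb R^n$ with $\|r\|\le R$. Then there are a sign vector $\varsigma\in\{\pm1\}^B$ with sum zero and a nonzero $d\in\mathbb Z^n$ such that $\xi=d-v-\beta X\varsigma$ satisfies*
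$$|\xi|_\infty\le\tfrac12,\qquad\|\xi\|^2\le\tfrac1{12}+o(1),\qquad\langle r,\xi\rangle=o(1).$$

*Proof:* Let $\varsigma$ range over the $|B|-1$ nonconstant rows of a Sylvester–Hadamard matrix. Let $d$ be the coordinatewise rounding of $s=v+\beta X\varsigma$.

Two such rows differ in $|B|/2$ places. Hence $D(\ell\beta(\varsigma-\varsigma'))=\Omega(N^5)$ for $1/8\le\ell\le N$ and $\varsigma\ne\varsigma'$. By (7), for each integer $1\le\ell\le N$, the unit vectors $(\chi(\ell s_j))_j$ belonging to distinct rows have inner products $O(N^{-2})$. The largest eigenvalue of their Gram matrix is thus $O(|B|N^{-2})$. It follows that, for any $a\in\mathbb R^n_+$, the mean over $\varsigma$ of $|\frac1n\sum_ja_j\chi(\ell s_j)|$ is $O(\|a\|/N)$.

Let $g$ be 1-periodic of bounded variation. The Erdős–Turán and Koksma inequalities [10, Chapter 2], applied to the points $s_j$ with weights $a_j$, give
$$\Big|\frac1n\sum_ja_j\Big(g(s_j)-\int_0^1g\Big)\Big|=O_g\Big(\frac{\|a\|}N+\sum_{\ell\le N}\frac1\ell\Big|\frac1n\sum_ja_j\chi(\ell s_j)\Big|\Big).$$
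The mean of the right side over $\varsigma$ is $O(\|a\|\ln N/N)$.

Apply this with $a=\mathbf 1$ and $g(s)=[\![s]\!]^2$. Apply it also with $g$ the signed rounding error and $a$ the positive or the negative part of $r$. Since $R\ln N/N=o(1)$, Markov's inequality shows that at least half of the rows give the required estimates.

At most one row gives $d=0$. Two such rows would satisfy $|\beta X(\varsigma-\varsigma')|_\infty\le1$, contradicting (7) for $\zeta=\beta(\varsigma-\varsigma')/8$. ∎

**Lemma 5.3.** *Let $\mathcal Y=\mathcal Y^*\subset\Lambda$, $a\in\mathcal Y$ and $v\in\mathbb R^n$. Suppose that $\mathcal Y$ contains every $p\in\Lambda$ with $|p-v|_\infty\le3$. Then $\mathcal Y$ contains every lattice point of the segment $S$ from $v$ to $(a+v)/2$.*

*Proof:* All distances in this proof are in $|\cdot|_\infty$. A lattice point $p$ within $3/2$ of $(a+v)/2$ is the midpoint of $a$ and $2p-a\in\mathcal Y$. So $\mathcal Y$ contains all lattice points within $3/2$ of either end of $S$.

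Let $\mathcal U$ be the set of lattice points within $1/2$ of $S$. Take $p\in\mathcal U\setminus\mathcal Y$, within $1/2$ of $s\in S$. Reflect the nearer end of $S$ through $s$. The image lies on $S$; round it to a point $p'\in\mathcal U$. Then $2p-p'$ is within $3/2$ of that end. It therefore lies in $\mathcal Y$, and in particular differs from $p$. Thus $\mathcal Y\cup\mathcal U$ is $\mathcal Y$-mediated, and $\mathcal U\subset\mathcal Y$. ∎

**Proposition 5.4.** *Let $0<y<1$ and $c'=c(1-\epsilon)^2$. If $y^2\ln(1/y)>2/c'$, then whp $\Lambda\cap y\mathcal K\subset\mathcal G^*$.*

*Proof:* Since $q(1-y^{1/q})\to\ln(1/y)$, we can fix an integer $q\ge2$ with
$$\beta_0:=\frac y2(1-y^{1/q})-\frac1{c'qy}>0 .$$
Put $h=\lceil N/q\rceil$ and $g_j=y^{1-j/q}$. Let $\mathcal Z$ be the finite set of points $p\in\Lambda$ that can be written as
$$p=\sum_{j=1}^{q-1}\mu_j\bar X_{B_j}+r,\qquad|B_j|=2^{jh},\quad\mu_j\ge0,$$
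with
$$G:=\sum_j\mu_jg_j\le y/2,\qquad|r|_*+G\le y .$$
The sets $B_j$ may intersect. Taking all $\mu_j=0$ shows that $\Lambda\cap y\mathcal K\subset\mathcal Z$.

Put $\mathcal Y=(\mathcal A\cup\mathcal Z)^*$. We show that each $p\in\mathcal Z$ is the midpoint of two distinct points of $\mathcal Y$. Then $\mathcal Y$ is $\mathcal A$-mediated, which proves the proposition.

*Step 1: add a set.* Apply Lemma 5.1 with $L=2^{qh}$. It gives $B_q$ with $\bar X_{B_q}$ within $o(1)$ of $r/(y-G)\in\mathcal K$. Put $\mu_q=y/2-G$, and replace $r$ by $r-\mu_q\bar X_{B_q}$. Now
$$p=\sum_{j=1}^q\mu_j\bar X_{B_j}+r,\qquad\sum_{j=1}^q\mu_jg_j=y/2,\qquad|r|_*\le y/2+o(1).$$
In particular all $\mu_j\le1/2$, and $\mu_{j_0}\ge y/(2q)$ for some $j_0$.

*Step 2: halve all sets $h$ times.* Split each $B_j$ into equal halves $B_j^\pm$. Round $\sum_j\mu_j(\bar X_{B_j^+}-\bar X_{B_j})$ to $d\in\mathbb Z^n$, with error $\xi$. Then $p$ is the midpoint of the lattice points
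$$p\pm d=\sum_j\mu_j\bar X_{B_j^\pm}+(r\pm\xi).$$
Repeat at both points, producing a binary tree of depth $h$.

Whenever the current size of $B_{j_0}$ is in the range of Lemma 5.2, split the other sets arbitrarily and split $B_{j_0}$ according to that lemma. Then $d\ne0$, and $\|r\|^2$ grows by at most $1/12+o(1)$. There are only $O(\ln N)$ other levels, and at each of them $\|r\|^2$ grows by $O(R)$.

Thus along every branch $\|r\|^2$ grows by at most $h/12+o(R^2)$, and $|r|_\infty$ grows by at most $h/2$. By (2), at each leaf
$$|r|_*\le\Big(\frac{y^2}4+\frac1{c'q}\Big)^{1/2}+o(1)\le\frac y2+\frac1{c'qy}+o(1).$$
The same bound holds inductively at all nodes, which justifies the hypothesis $\|r\|\le R$ of Lemma 5.2.

At a leaf, the $j$th set has size $2^{(j-1)h}$. Put $G'=\sum_j\mu_jg_{j-1}=y^{1/q}\,y/2$. Then
$$|r|_*+G'\le y-\beta_0+o(1).$$

*Step 3: remove the singleton.* At a leaf $p'$, the first set consists of one index $i$. Write $p'=\mu_1X_i+(1-\mu_1)v$. After shifting indices, $v$ has a representation of the form used to define $\mathcal Z$. Its remainder is $r_v=r/(1-\mu_1)$. Since $g_0=y$, its weighted mass $G_v$ satisfies
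$$G_v=\frac{G'-\mu_1y}{1-\mu_1}\le\frac y2,\qquad|r_v|_*+G_v\le\frac{y-\beta_0+o(1)-\mu_1y}{1-\mu_1}\le y-\frac{\beta_0}2 .$$
So every lattice point within $|\cdot|_\infty$-distance 3 of $v$ lies in $\mathcal Z$. As $\mu_1\le1/2$, Lemma 5.3 gives $p'\in\mathcal Y$.

All leaves lie in $\mathcal Y$, and hence so do all nodes of the tree. Some split has $d\ne0$. One of least depth exhibits $p$ as the midpoint of two distinct points of $\mathcal Y$. ∎

## 6 The sizes of $\mathcal G^0$ and $\mathcal G^*$

*Proof of Theorem 1.1:* Part (ii) is in Corollary 4.4. By (2), it remains to show that $|\mathcal G^0|^{1/n}$ is asymptotic to $\sqrt{2\pi\mathrm e}\,R$, and that $|\mathcal G^*|^{1/n}$ is asymptotic to $\sqrt{2\pi\mathrm e}\,y_cR$ when $c>4\mathrm e$.

*Lower bounds.* Take independent centered Gaussian coordinates of standard deviation $s=(1-\epsilon)^2R$, each conditioned to lie in $[-k/\omega,k/\omega]$. With probability tending to one, the resulting vector lies in $\mathcal K$, at a point where its density is $((1+o(1))\sqrt{2\pi\mathrm e}\,s)^{-n}$. This bounds $\mathrm{vol}(\mathcal K)$ from below.

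The unit cubes centered at the points of $\Lambda\cap y\mathcal K$ cover $(y-o(1))\mathcal K$. Therefore, for fixed $y>0$,
$$|\Lambda\cap y\mathcal K|^{1/n}\ge(1-o(1))\sqrt{2\pi\mathrm e}\,(1-\epsilon)^2yR .$$

Lemma 5.1 gives $\mathcal K\subset\mathrm{co}(\mathcal A)+o(1)\mathcal K$. Comparing support functions gives $(1-o(1))\mathcal K\subset\mathrm{co}(\mathcal A)$. This yields the lower bound for $\mathcal G^0$ as $\epsilon\to0$. For $\mathcal G^*$, use Proposition 5.4 with $y$ slightly below $y_c$ and $\epsilon$ small.

*Upper bounds.* Let $\mathbb B$ be the unit ball of $\|\cdot\|$, so that $\mathrm{vol}(\mathbb B)^{1/n}\to\sqrt{2\pi\mathrm e}$. Put $\mathcal C=\mathrm{co}(R\mathbb B\cup\mathcal A)$, and let $g$ be a standard Gaussian vector. Urysohn's inequality [11, Chapter 1] gives
$$\Big(\frac{\mathrm{vol}\,\mathcal C}{\mathrm{vol}\,\mathbb B}\Big)^{1/n}\le\frac{\mathbb E\max\{R\|g\|,\ \max_i\langle g,X_i\rangle\}}{\mathbb E\|g\|}=(1+o(1))R .$$
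Here we used $\|X_i\|\le(1+o(1))\sigma$ from Lemma 3.1, together with the Gaussian tail bound. The unit cubes centered at the points of $\mathcal G^0$ lie in $(1+1/R)\mathcal C$. This proves (i).

Now let $y$ be admissible and $p\in\mathcal G^*$. Use the frame $I=\{i:\lambda_i(p)\ge\theta\}$. Let $\lambda'$ keep only the entries of $\lambda(p)$ that are at least $\theta_1$. Since $\psi_y(s)=s$ below $\theta_1$,
$$p\in X\lambda'+\Psi_y(p,I)\,\mathcal C\subset X\lambda'+(y+\epsilon)\mathcal C .$$
Rounding $\lambda'$ to multiples of $1/m$ moves $X\lambda'$ by $o(1)$. It leaves at most $(m+1)^{2/\theta_1}=\mathrm e^{o(n)}$ possibilities.

So the unit cubes centered at the points of $\mathcal G^*$ lie in $\mathrm e^{o(n)}$ translates of $(y+2\epsilon)\mathcal C$. By Corollary 4.4, there are admissible $y\le y_c+\epsilon$. This proves (iii). ∎

*Proof of Corollary 1.3:* If $0\in\mathrm{co}\{X_i\}$, then $f\ge0$ by the weighted arithmetic-geometric mean inequality. For symmetric distributions with a density, this event has probability $1-2^{1-m}\sum_{j<n}\binom{m-1}j$ [17]. Adding vanishing Gaussian noise shows that the same expression is a lower bound in our model. It tends to one for $m\ge(2+\epsilon)n$.

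We now return to uncentered exponents. Let $m\le m_-$, and enlarge the sample to a sample $\mathcal A'$ of size $\lceil m_-\rceil$. Suppose that $f$ is a sum of squares, and let $\mathcal S$ be the set of exponents that occur in the squared polynomials.

If $p\in\mathcal S$ is not the midpoint of two distinct points of $\mathcal S$, then $x^{2p}$ has a positive coefficient in $f$. So $\mathcal S$ is $\mathcal A'$-mediated, and whp $\mathcal S\subset\mathcal A'$ by Theorem 1.1(ii). But whp $k\mathbf 1\notin\mathcal A'+\mathcal A'$, so the negative term of $f$ cannot arise. This is a contradiction.

For $m\ge m_+$, it suffices to treat $m=\lceil m_+\rceil$, because further terms are squares. Following Reznick's argument [15], sum the identity
$$x^{2p^+}+x^{2p^-}-2x^{2p}=(x^{p^+}-x^{p^-})^2$$
along the walk and take expectations. This shows that $\sum_i\lambda_i(p)x^{2\alpha_i}-x^{2p}$ is a sum of squares for every $p\in\mathcal G^*$. Hence so is $f_p=\sum_ix^{2\alpha_i}-x^{2p}$.

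By Proposition 5.4, whp $\mathcal G^*$ contains $p=\lfloor k/2\rfloor\mathbf 1$ and $p'=\lceil k/2\rceil\mathbf 1$. Then $2f=f_p+f_{p'}+(x^p-x^{p'})^2$ is a sum of squares. ∎

## 7 Concluding remarks

For $k\to\infty$ with $k=o(\sqrt n)$, we have located the point at which the elimination of [9] ceases to be complete, and determined the growth rate of what survives beyond it. Below the threshold no two sample points have a lattice midpoint. The same is true just above it, since a given pair agrees modulo 2 with probability only about $2^{-n}$. So the large set $\mathcal G^*$ cannot be built up from $\mathcal A$ by taking midpoints repeatedly. Its points support one another through cycles.

The results are asymptotic and give no numerical prediction for $n=10$, $k=4$. For fixed $k$, Theorem 1.2 gives complete elimination for exponentially many terms, but we do not know the exact threshold. The critical case $c=4\mathrm e$ and the range in which $k$ is of order $\sqrt n$ or larger also remain open.
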